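# On Lifting the Faces of Clique Scheduling Polyhedra

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a job shop with positive time lags in which no item visits a machine twice. Let $P$ be the closed convex hull of its schedules, and $P(K)$ the corresponding polyhedron for a clique $K$ of operations on one machine. Balas's lifting theorem says that when $K$ is dominant, facet inducing inequalities for $P(K)$ also induce facets of $P$. One exception, missing from the original statement, is necessary: the lower bound on an operation that has a predecessor. We give a short, self-contained proof of the theorem and show that there is no other exception. The proof schedules the predecessors of $K$ as late as possible, which leaves all their disjunctions slack. It also gives the dimension of the lifting of every nonempty face of $P(K)$, for $K$ dominant.

## Contents

1. Introduction
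2. The Polyhedron of a Clique
3. Lifting the Faces of a Dominant Clique
4. Two Further Results on Clique Facets

## 1. Introduction

The sequencing problem studied by Balas [1] has a set $N=\{1,\dots,n\}$ of operations, where $n$ is a dummy that marks the end of all work. The other operations are partitioned into *items*. Each item is a directed path whose last node is joined to $n$, and $A$ is the set of all these precedence arcs. We number the operations so that $(u,v)\in A$ implies $u<v$.

Each operation other than $n$ is assigned to a machine. As in [1, Section 5], no item visits a machine twice. A *schedule* is a vector $t\in\mathbb R^n$ of starting times such that

$$
\begin{array}{ll}
t_v-t_u\ge d_{uv}, & (u,v)\in A,\\[2pt]
t_u\ge 0, & u\in N,\\[2pt]
t_v-t_u\ge d_{uv}\ \ \vee\ \ t_u-t_v\ge d_{vu}, & u\ne v\text{ on the same machine.}
\end{array}
$$

The lengths $d_{uv}$ are positive reals. We will not need the integrality or the triangle inequality assumed in [1]. Let $T$ be the set of schedules, and $P=\operatorname{clconv}T$ the *scheduling polyhedron* (for background on such polyhedra see [5, 6]).

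A *clique* is a nonempty set $K$ of operations on one machine, not necessarily maximal. It has a polyhedron $P(K)$ of its own, whose valid inequalities are valid for $P$. Theorem 5.5 of [1] asserts that if $K$ satisfies a condition called dominance, then these inequalities also retain the property of inducing facets. Read literally, this includes the lower bound on a single operation with a predecessor, which is never a facet of $P$ (see Example 3.1 below, or [1, Corollary 5.2]). We prove the assertion for every other facet, under the same dominance condition.

The only earlier proof known to us is the one in [1]. It extends a schedule for $K$ by starting the predecessors of $K$ as early as possible. This requires a specially chosen order on every machine (a conformal extension) and a longest path analysis to prove feasibility (Lemma 5.3 and Theorem 5.4 there). Delaying one predecessor may then force delays on other items. A further lemma controls this propagation (Lemma 5.6), and the affine independence of the resulting $n$ schedules is proved by an induction on the minors of a Schur complement.

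We start the predecessors as *late* as possible. Their starting times are then given by a formula, and dominance says that their disjunctions hold strictly. An initial segment of one item can therefore be moved without disturbing any other item, and the differences of such moves are unit vectors. No conformal extensions, longest paths or determinants are needed.

From [1] we keep two ideas: postponing all operations outside $K$ and its predecessors, and perturbing a point of the face at which a given lower bound is slack. Treating an item as a rigid block is familiar from no-wait scheduling [4, Section 4.3]. Comparing the dimensions of a face and its projection is also standard [2]. No result of these papers is used in our proofs.

Section 2 shows that $P(K)$ is the convex hull of its schedules. Section 3 proves the lifting theorem. Section 4, which is not needed for that proof, recovers by the same means the two general descriptions of clique facets in [1].

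## 2. The Polyhedron of a Clique

For $i\ne n$, let $B(i)$ be the set of operations that precede $i$ in its item, and let $C(i)=B(i)\cup\{i\}$. For a set $Z$ of such operations, put $B(Z)=\bigcup_{i\in Z}B(i)$. Let $L_i$ be the length of the path in $A$ from the first operation of the item to $i$. For $u\in C(i)$, the path from $u$ to $i$ has length $L(u,i)=L_i-L_u$. Adding constraints along the item shows that every $t\in P$ satisfies

$$
L_u\le t_u\le t_i-L(u,i),\qquad u\in C(i). \tag{2.1}
$$

For a clique $K$, the set of *schedules for $K$* is

$$
T(K)=\left\{y\in\mathbb R^K\ \middle|\ 
\begin{array}{ll}
y_i\ge L_i, & i\in K\\
y_h-y_i\ge d_{ih}\ \vee\ y_i-y_h\ge d_{hi}, & i,h\in K,\ i\ne h
\end{array}\right\},
$$

and $P(K)=\operatorname{clconv}T(K)$. We write $t_K$ for the restriction of $t$ to $K$, and $e_u$ for the $u$-th unit vector. By (2.1), restriction maps $T$ into $T(K)$, hence $P$ into $P(K)$.

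Each ordering of $K$ has an earliest schedule, obtained by giving each operation in turn the least starting time allowed by its lower bound and by the operations before it. Let $V\subset T(K)$ be the finite set of these schedules. The following description is essentially in [1, Section 3]; here is a direct proof.

**Lemma 2.1.** $P(K)=\operatorname{conv}T(K)=\operatorname{conv}V+\mathbb R^K_+$. *In particular, $P(K)$ is full dimensional, and each of its faces is the convex hull of the schedules it contains.*

**Proof.** Every schedule is componentwise at least the earliest schedule with the same ordering. So the closed convex set $\operatorname{conv}V+\mathbb R^K_+$ contains $T(K)$, and hence $P(K)$.

If $y\in T(K)$ and $i\in K$, then $y+\lambda e_i\in T(K)$ for all large $\lambda$, since this moves $i$ to the end. Thus $y+\lambda e_i\in\operatorname{conv}T(K)$ for all $\lambda\ge0$. Taking convex combinations, we see that $\operatorname{conv}T(K)$ is closed under adding each $\lambda e_i$. Therefore $\operatorname{conv}V+\mathbb R^K_+\subseteq\operatorname{conv}T(K)\subseteq P(K)$. ∎

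## 3. Lifting the Faces of a Dominant Clique

Following [1, (5.1)], a clique $K$ is *dominant* if

$$
d_{uv}+L(v,h)<L(u,i)+d_{ih} \tag{3.1}
$$

whenever $i,h\in K$ are distinct and $u\in B(i)$, $v\in B(h)$ use the same machine.

The sets $C(i)$, $i\in K$, lie in different items, so they are disjoint. Let $R=N\setminus(K\cup B(K))$ be the set of remaining operations, and let $\Delta$ exceed every length $d_{uv}$. Extend $y\in T(K)$ to $N$ by

$$
t_u=\begin{cases}
y_i-L(u,i), & u\in C(i),\ i\in K,\\[2pt]
\max_{i\in K}y_i+u\Delta, & u\in R.
\end{cases} \tag{3.2}
$$

Thus $t_K=y$. Each item that meets $K$ reaches it without waiting, and the operations of $R$ follow one at a time.

**Lemma 3.1.** *Let $K$ be dominant and $y\in T(K)$. Then (3.2) is a schedule. It remains one if a sufficiently small $\varepsilon>0$ is subtracted from*

*(a) the single component $t_u$, where $u\in R$; or*

*(b) all components indexed by $C(u)$, where $u\in B(i)$, $i\in K$ and $y_i>L_i$.*

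**Proof.** An operation of $R$ starts at least $\Delta$ later than time $0$, than every operation outside $R$, and than every lower numbered operation of $R$. No arc of $A$ leaves $R$. Hence all constraints involving $R$ hold strictly.

Outside $R$, the precedence constraints hold with equality, and $t_u\ge y_i-L_i\ge0$ for $u\in C(i)$. The disjunctions within $K$ hold because $t_K=y$. Since no item visits a machine twice, any remaining disjunction joins some $u\in B(i)$ to some $v\in B(h)$, with $i,h\in K$ distinct. By symmetry we may assume $y_h-y_i\ge d_{ih}$. Then (3.1) gives

$$
t_v-t_u\ \ge\ d_{ih}+L(u,i)-L(v,h)\ >\ d_{uv}.
$$

So $t$ is a schedule, (a) holds, and every disjunction not within $K$ is slack.

In case (b), the components that move are positive and lie outside $K$, so their lower bounds and disjunctions are slack. No arc of $A$ enters $C(u)$, so the move violates no precedence constraint. ∎

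We can now prove the main result, for faces of any dimension.

**Theorem 3.2.** *Let $K$ be a dominant clique, and let the valid inequality $\alpha y\ge\alpha_0$ define a nonempty face $F$ of $P(K)$. Put*

$$
Z=\{i\in K\mid y_i=L_i\text{ for all }y\in F\}.
$$

*Then $\alpha t_K\ge\alpha_0$ defines a face $F^*$ of $P$ with*

$$
\dim F^*=\dim F+n-|K|-|B(Z)|. \tag{3.3}
$$

**Proof.** Restriction maps $P$ into $P(K)$, so the inequality is valid for $P$, and $F^*$ is mapped into $F$. By Lemma 3.1, every schedule in $F$ extends to a point of $F^*$. By Lemma 2.1 and convexity, $F^*$ is therefore mapped onto $F$.

Let $W$ be the linear space spanned by the differences of points of $F^*$. By the rank–nullity theorem,

$$
\dim F^*=\dim F+\dim\{w\in W\mid w_K=0\}. \tag{3.4}
$$

If $u\in B(Z)$, then (2.1) forces $t_u=L_u$ throughout $F^*$, so $w_u=0$ for all $w\in W$. It remains to show that $e_u\in W$ for every $u\notin K\cup B(Z)$. Note that the moves in Lemma 3.1 leave $t_K$ unchanged, and so stay within $F^*$ when $y\in F$.

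For $u\in R$, apply move (a) to the extension of any schedule in $F$.

For $u\in B(i)$ with $i\in K\setminus Z$, Lemma 2.1 gives a schedule $y\in F$ with $y_i>L_i$. By move (b), $W$ contains the incidence vector of $C(u)$. It also contains that of $B(u)$, since $B(u)$ is either empty or equal to $C(u')$ for the immediate predecessor $u'$ of $u$. The difference of these two vectors is $e_u$. ∎

Taking $\alpha=0$ and $\alpha_0=0$ shows that $\dim P=n$. Taking a facet gives Balas's theorem.

**Corollary 3.3 (lifting theorem).** *Let $K$ be a dominant clique, and let $\alpha y\ge\alpha_0$ define a facet of $P(K)$. Then $\alpha t_K\ge\alpha_0$ defines a facet of $P$ if and only if it is not a positive multiple of a bound $t_i\ge L_i$ with $B(i)\ne\emptyset$.*

**Proof.** By (3.3), $\dim F^*=n-1-|B(Z)|$. A facet of a full dimensional polyhedron determines its inequality up to a positive factor. Hence $i\in Z$ if and only if the given inequality is a positive multiple of $y_i\ge L_i$. ∎

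In particular, every facet inducing inequality of a dominant clique with at least two nonzero coefficients induces a facet of $P$. The next two examples show that the exception in Corollary 3.3 does occur, and that (3.1) has to be strict. All lengths in both examples equal $1$.

**Example 3.1.** Take the items $(1,2)$ and $(3)$, with machines $\{1\}$ and $K=\{2,3\}$. Since $B(3)=\emptyset$, the clique $K$ is dominant. The inequality $y_2\ge1$ is tight at the schedules $(1,2)$ and $(1,3)$, so it defines a facet of $P(K)$. In $P$, however, $t_2=1$ forces $t_1=0$, so $t_2\ge 1$ does not define a facet. This is the case passed over in step (ii) of the Appendix of [1], which takes $\alpha y=1$ and $y_k=L_k$ to be independent equations.

**Example 3.2.** Take the items $(1,3)$ and $(2,4)$, with machines $\{1,2\}$ and $K=\{3,4\}$. The two sides of (3.1) are now equal. Here $V=\{(1,2),(2,1)\}$, so $y_3+y_4\ge3$ defines a facet of $P(K)$. It does not define a facet of $P$, being the sum of the valid inequalities $t_1+t_2\ge1$, $t_3-t_1\ge1$ and $t_4-t_2\ge1$.

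## 4. Two Further Results on Clique Facets

We conclude with Theorems 4.1 and 4.2 of [1], neither of which requires dominance. The first follows, as in [1], from the usual blocking argument (see [3]), with Lemma 2.1 replacing the analysis of vertices and extreme directions.

**Theorem 4.1.** *For any clique $K$, the inequality $\alpha y\ge1$ defines a facet of $P(K)$ if and only if $\alpha$ is a vertex of*

$$
\Gamma=\{\alpha\in\mathbb R^K_+\mid \alpha v\ge1\text{ for all }v\in V\}.
$$

**Proof.** By Lemma 2.1, the inequality is valid if and only if $\alpha\in\Gamma$. Its face $F$ is then generated by the points $v\in V$ with $\alpha v=1$ and the directions $e_i$ with $\alpha_i=0$. These vectors are the normals of the constraints of $\Gamma$ that are tight at $\alpha$.

If no $v$ is tight, then $F$ is empty, and $\alpha$ is not a vertex because $\alpha\neq0$. Otherwise these vectors have rank $\dim F+1$, since the affine hull of $F$ misses the origin. Thus $F$ is a facet if and only if they have rank $|K|$, that is, if and only if $\alpha$ is a vertex. ∎

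**Theorem 4.2.** *Let $H\subseteq K$ be cliques. An inequality $\alpha y\ge\alpha_0$ defines a facet of $P(H)$ if and only if $\alpha t_H\ge\alpha_0$ defines a facet of $P(K)$.*

**Proof.** Extend $y\in T(H)$ by setting $t_u=\max_{i\in H}y_i+u\Delta$ for $u\in K\setminus H$, where $\Delta$ exceeds all $d_{uv}$ and all $L_u$. This is a schedule for $K$ in which every constraint involving $K\setminus H$ is slack.

So restriction maps $T(K)$ onto $T(H)$, and by Lemma 2.1 it maps $P(K)$ onto $P(H)$. Hence either inequality is valid if and only if the other is, and in that case the face $F^*$ of $P(K)$ is mapped onto the face $F$ of $P(H)$. If these faces are nonempty, extend a schedule in $F$. Each of its components in $K\setminus H$ can be varied alone within $F^*$. As in (3.4), $\dim F^*=\dim F+|K\setminus H|$, so the two faces have the same codimension. ∎
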